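\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newcommand{\Y}{\mathcal Y}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}

\begin{document}
\title{Distribution-Free Dilation Bootstrap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The dilation bootstrap of Galichon and Henry builds confidence regions for
partially identified models by matching bootstrap samples with the data. We
show that if its radius is tripled, and a mass of order $\log(1/\alpha)/n$
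may remain unmatched, then it has coverage at least $1-\alpha$ for every
$\alpha\le1/10$, every sample size $n$ and every distribution on every
complete separable metric space. The order of the unmatched mass is optimal,
and the radius is at most a constant multiple of the oracle radius. With
resamples of size $n/2$, doubling suffices, and no smaller factor does. For
densities bounded above and below on a convex body of dimension $d\ge2$, any
factor above one gives asymptotic coverage with no unmatched mass.
\end{abstract}

\maketitle

\noindent{\scriptsize JEL Classification: C14, C15.\\
Keywords: Partial identification, dilation bootstrap, finite sample
inference, optimal matching.}

\section*{Introduction}

Models with multiple equilibria, censored outcomes or measurement error often
identify only a set of parameter values. Confidence regions for this set, as
in \citet{CHT}, are usually calibrated by resampling a criterion that depends
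on the model. \citet{GH} proposed to calibrate without the model. If the true
distribution $P$ can be matched with the empirical distribution $P_n$ without
moving any point further than $r$, it is enough to dilate the predictions of
the model by $r$ and compare them with $P_n$. Their \emph{dilation bootstrap}
takes for $r$ the $1-\alpha$ quantile $\hat c$ of the longest edge in a
minimax matching between a bootstrap sample and the data.

Their coverage result (Theorem~2) is asymptotic, and it assumes that the
dilation matches $P$ with $P_n$ with the right probability (their
Assumption~6). For the bootstrap, they address this assumption only for
scalar data with a smooth density. Their multivariate algorithm comes without
a validity result.

In the present work we prove coverage with no assumption on $P$. For
$\alpha\le1/10$, with probability at least $1-\alpha$, all of $P$ except a
mass $C\log(1/\alpha)/n$ can be matched with $P_n$ within distance $3\hat c$.
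The constant $C$ is absolute. The data may be discrete, continuous or mixed,
have unbounded support, and be of any dimension. Both modifications of the
original procedure are needed in this generality. For regular densities in a
fixed dimension $d\ge2$, we also prove that the radius $(1+\epsilon)\hat c$
satisfies their Assumption~6 as it stands.

The matching distance between $P$ and $P_n$ has been studied extensively. Its
order was found by \citet{LS} and \citet{SY} for the uniform distribution,
and \citet{GS} extended the upper bounds to regular densities. \citet{COPW}
identify the leading constant on the square. These results concern particular
classes of distributions and do not treat the bootstrap, which can be
inconsistent for transport distances \citep{SM}. The closest nonasymptotic
results on the bootstrap are those of \citet{Fro}, \citet{ABR} and
\citet{MS}. They deal with sublinear functionals of the difference $P_n-P$,
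and our factor $3$ is related to the factor $e$ in Fromont's comparison of
expected suprema. The matching distance, however, is not a function of
$P_n-P$, and the bounded differences inequality controls the unmatched mass
only to order $n^{-1/2}$. For incomplete models, \citet{LH} obtain finite
sample coverage of the true parameter by simulating latent variables. The
regions below cover the whole identified set and are calibrated from the data
alone.

Section~\ref{s:coupling} sets up the problem and proves the Coupling Theorem
on which the main result rests. Section~\ref{s:main} proves finite sample
coverage and compares the radius with the oracle. Section~\ref{s:sharp} gives
lower bounds, Section~\ref{s:ext} treats regular densities, and a conclusion
lists what remains open.

\section{Dilations and Coupling Theorem}\label{s:coupling}

Observable variables take values in a complete separable metric space
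$(\Y,\dist)$. We write $A^r=\{y\in\Y:\dist(y,A)\le r\}$ for the dilation of a
set, $Qf$ for $\int f\,dQ$, and $P_x$ for the empirical distribution of
$x\in\Y^n$.

\begin{definition}[Unmatched mass]
For distributions $Q,Q'$ on $\Y$, let $D_r(Q,Q')$ be the minimum of
$\PP(\dist(\tilde Y,\tilde Y')>r)$ over all pairs with $\tilde Y\sim Q$ and
$\tilde Y'\sim Q'$. Let $W_\infty(Q,Q')=\inf\{r\ge0:D_r(Q,Q')=0\}$.
\end{definition}

Clearly $D_r(Q,Q')\ge Q(A)-Q'(A^r)$ for every Borel set $A$. When $Q$ has
finite support, the duality theorem of \citet{Str} states that
\begin{equation}\label{e:dual}
D_r(Q,Q')=\max_{A\subseteq\operatorname{supp}Q}\{Q(A)-Q'(A^r)\}.
\end{equation}
In particular $D_r(Q,Q')$ is then nonincreasing and right continuous in $r$.
Gluing two couplings along their common marginal gives
\begin{equation}\label{e:glue}
D_{r+r'}(Q,Q'')\le D_r(Q,Q')+D_{r'}(Q',Q'').
\end{equation}

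\begin{assumption}[Sampling]\label{a:sampling}
The observations $Y_1,\dots,Y_n$ are i.i.d.\ with distribution $P$ and have
empirical distribution $P_n$. A bootstrap sample consists of
$m=\lceil\lambda n\rceil$ independent draws from $P_n$ and has empirical
distribution $P^*$. The resampling ratio $\lambda$ and the inflation factor
$K$ are $(\lambda,K)=(1,3)$ or $(\lambda,K)=(1/2,2)$.
\end{assumption}

\begin{definition}[Bootstrap radius]
For $\alpha\in(0,1)$ and $\tau\ge0$, let
\[
\hat c(\alpha,\tau)=\min\bigl\{r\ge0:\
\PP\bigl(D_r(P^*,P_n)>\tau\mid Y_1,\dots,Y_n\bigr)\le\alpha\bigr\}.
\]
\end{definition}

For $m=n$ and $\tau=0$, this is the quantile that the algorithm of \citet{GH}
approximates by simulation. A positive $\tau$ lets each bootstrap matching
ignore a fraction of the points, which is useful with heavy tails.

We shall need to reproduce the sampling error of one sample $X$ as the
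bootstrap error of another sample $Z$. A resample omits a fraction close to
$e^{-\lambda}$ of the observations. If the resampled points of $Z$ are copied
from $X$ and the omitted points are drawn afresh, the bootstrap error has
conditional mean close to $e^{-\lambda}(P_X-P)$. Exchanging the two roles
reverses the sign. This is the ghost sample idea behind symmetrization
inequalities such as that of \citet{Fro}. The next theorem shows that it
survives when $X$ and $Z$ are conditioned on two arbitrary events, and it
bounds the resulting dependence between $Z$ and its weights. Coupling one
coordinate at a time under an entropy bound is the method of \citet{Mar}.

Let $\pi_t$ be the Poisson distribution with mean $t$, and let $\KL$ denote
relative entropy. Fix $0<a<e^{-\lambda}$ and a sign $\sigma\in\{1,-1\}$, and
split $\pi_\lambda$ into two positive measures,
\[
(\kappa,\kappa')=(\pi_\lambda-a\delta_0,\ a\delta_0)\ \text{ if }\sigma=1,
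\qquad
(\kappa,\kappa')=(a\delta_0,\ \pi_\lambda-a\delta_0)\ \text{ if }\sigma=-1.
\]
In the theorem, the threshold on $\eta$ and all implied constants depend only
on $\lambda$ and $a$.

\begin{theorem}[Coupling Theorem]\label{t:coupling}
Let $P$ have full support on a finite set $\Y$, and let
$\cB,\cG\subseteq\Y^n$ have $P^n$-probability at least $e^{-L}$. Let $\eta>0$
be small enough and put $\ell=(1+\eta)\lambda$. There exist
$X\sim P^n(\cdot\mid\cB)$, $Z\sim P^n(\cdot\mid\cG)$ and nonnegative integer
weights $w_1,\dots,w_n$ with the following properties. Write
$\xi_i=w_i/\ell-1$, and let $\E_i$ be expectation given $X$ and
$(Z_j,w_j)_{j<i}$. There are functions $R_i\in[0,4]$ of these conditioning
variables, with $\sum_i\E R_i=O(L/\eta^2)$, such that:
\begin{enumerate}
\item[(i)] $\KL\bigl(\mathrm{Law}(Z,w)\,\big\|\,
P^n(\cdot\mid\cG)\otimes\pi_\ell^n\bigr)\le(1+O(\eta))\lambda a^2L$.
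\item[(ii)] $\E|\sum_i\xi_i|=O(\sqrt n+L/\eta^2)$.
\item[(iii)] If $|f|\le1$ and $Pf=0$, then
$\E_i[\xi_if(Z_i)]=\sigma af(X_i)+O(R_i)$.
\item[(iv)] If $|f|\le1$ and $|q(j)|\le(1+j)^3$, then
\[
\E_i[q(w_i)f(Z_i)]=(\kappa q)f(X_i)+(\kappa'q)Pf
+O\bigl(\eta|f(X_i)|+\eta P|f|+R_i\bigr).
\]
If $q(0)=0$, the term $\eta P|f|$ can be dropped when $\sigma=1$, and the
term $\eta|f(X_i)|$ can be dropped when $\sigma=-1$.
\end{enumerate}
In (iii) and (iv), the function $f$ may depend on all of $X$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{t:coupling}]
Draw $X$ first. We construct the pairs $(Z_i,w_i)$ in order. Let $g_i$ be the
$P$-density of the $i$th coordinate under $P^n(\cdot\mid\cB)$, given that the
earlier coordinates are $X_1,\dots,X_{i-1}$. Define $h_i$ in the same way
from $\cG$ and $Z_1,\dots,Z_{i-1}$. Dropping the index $i$, set
\[
S=\{y:|g(y)-1|\le\eta,\ |h(y)-1|\le\eta\},\qquad
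\omega=P[(1+g+h)1_{S^c}].
\]
Let $\ell_y=\ell\{1+\sigma a(g(y)-1)/h(y)\}$ on $S$ and $\ell_y=\ell$ off
$S$. For $y\in\Y$ and integers $j\ge0$, define
\[
\gamma(y,j)=P(y)h(y)\pi_{\ell_y}(j),\qquad
\chi(y,j)=1_S(y)\times
\begin{cases}
\gamma(y,j)-aP(y)1_{\{j=0\}},&\sigma=1,\\
aP(y)g(y)1_{\{j=0\}},&\sigma=-1.
\end{cases}
\]
Since $0<a<e^{-\lambda}$, for small $\eta$ we have $0\le\chi\le\gamma$ and
$\sum_j\chi(y,j)\le P(y)g(y)$. If $X_i=x$, set $(Z_i,w_i)=(x,j)$ with
probability $\chi(x,j)/(P(x)g(x))$, for each $j$. With the remaining
probability $t(x)$, draw $(Z_i,w_i)$ from $(\gamma-\chi)/\rho$, where
$\rho=P(gt)$ is the total mass of $\gamma-\chi$.

Given only the past $(X_j,Z_j,w_j)_{j<i}$, the variable $X_i$ has density
$g$, because earlier steps used only earlier coordinates of $X$. Hence
$(Z_i,w_i)$ has conditional distribution $\gamma$. In particular $Z_i$ has
conditional density $h$, so that $Z\sim P^n(\cdot\mid\cG)$.

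Let $\psi(u)=u\log u-u+1\ge0$. The chain rule for relative entropy gives
\begin{equation}\label{e:chain}
\sum_i\E P\psi(g_i)\le L,\qquad\sum_i\E P\psi(h_i)\le L.
\end{equation}
Off $S$ we have $\psi(g)+\psi(h)\ge\eta^2/3$, and everywhere
$1+g+h\le5+\psi(g)+\psi(h)$. Thus $\sum_i\E\omega_i=O(L/\eta^2)$. As
$\PP(X_i\notin S_i)\le\E\omega_i$, we may take
$R_i=1\{X_i\notin S_i\}+\omega_i$.

For (i), note that $\psi(1+u)=(1+O(\eta))u^2/2$ when $u=O(\eta)$. Therefore
\[
\KL(\gamma\,\|\,hP\otimes\pi_\ell)=\ell\sum_{y\in S}P(y)h(y)\psi(\ell_y/\ell)
\le(1+O(\eta))\lambda a^2P\psi(g).
\]
The distribution of $(Z_i,w_i)$ given $(Z_j,w_j)_{j<i}$ is a mixture of such
measures $\gamma$, all with the same $h$. Convexity of relative entropy, the
chain rule and \eqref{e:chain} give (i).

For either sign, direct summation gives
\begin{equation}\label{e:exact}
\begin{split}
\sum_j(j/\ell-1)\chi(y,j)&=\sigma aP(y)g(y)1_S(y),\\
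\sum_j(j/\ell-1)(\gamma-\chi)(y,j)&=-\sigma aP(y)1_S(y).
\end{split}
\end{equation}
Given only the past, $\xi_i$ therefore has mean
$\sigma aP[(g-1)1_S]=O(\omega)$, and its variance is bounded. This proves
(ii).

Next, $t=1$ off $S$, and $t=t_0+O(\eta)$ on $S$, where $t_0=a$ if $\sigma=1$
and $t_0=1-a$ if $\sigma=-1$. So $\rho\ge t_0-O(\eta)$, the ratio $t/\rho$ is
bounded, and $t/\rho=1+O(\eta+\omega)$ on $S$. By \eqref{e:exact},
\[
\E_i[\xi_if(Z_i)]=\sigma a\Bigl\{f(X_i)1_S(X_i)
-\frac{t(X_i)}{\rho}P(f1_S)\Bigr\}.
\]
If $Pf=0$, then $|P(f1_S)|\le\omega$, which proves (iii).

Finally, for $y\in S$,
\begin{align*}
\sum_jq(j)\chi(y,j)&=P(y)g(y)\{\kappa q+O(\eta)\},\\
\sum_jq(j)(\gamma-\chi)(y,j)&=P(y)\{\kappa'q+O(\eta)\}.
\end{align*}
Off $S$ the first sum is zero and the second is $O(P(y)h(y))$. If $q(0)=0$,
the second sum vanishes on $S$ when $\sigma=1$, and the first vanishes when
$\sigma=-1$. With the bounds on $t/\rho$, this proves (iv).
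\end{proof}

\section{Dilation bootstrap in finite samples}\label{s:main}

\subsection{Confidence regions}

Our main result is the following.

\begin{theorem}[Distribution-free dilation]\label{t:main}
There is an absolute constant $C$ such that, under
Assumption~\ref{a:sampling}, for every $\Y$, $P$ and $n$, every
$\alpha\in(0,1/10]$ and every $\tau\ge0$,
\[
\PP\bigl(D_{K\hat c(\alpha,\tau)}(P,P_n)\le\beta_n\bigr)\ge1-\alpha,
\qquad\text{where }\ \beta_n=K\tau+\frac{C\log(1/\alpha)}{n}.
\]
\end{theorem}

The proof, given in Section~\ref{s:proof}, bounds the probability of failure
by the smaller quantity $3\{4\alpha(1-\alpha)\}^{7/2}$. It does not supply a
numerical value for $C$. Replacing $C\log(1/\alpha)$ by $\log n$, say, gives
an explicit procedure that is valid for all $n\ge n_0(\alpha)$, where $n_0$
depends on neither $P$ nor $\Y$.

To apply the theorem, consider the model $Y\in G(U;\theta)$ of \citet{GH}.
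Here $U$ is a latent Euclidean vector with distribution
$\nu(\cdot\mid\theta)$, and $G(\cdot;\theta)$ is a measurable correspondence
with nonempty closed values. The identified set $\Theta_I$ consists of those
$\theta$ for which $\tilde Y\in G(\tilde U;\theta)$ almost surely for some
$\tilde Y\sim P$ and $\tilde U\sim\nu(\cdot\mid\theta)$.

\begin{corollary}[Confidence region]
In the setting of Theorem~\ref{t:main}, let $\Theta_n$ consist of those
$\theta$ for which some $\tilde Y^*\sim P_n$ and
$\tilde U\sim\nu(\cdot\mid\theta)$ satisfy, the data being held fixed,
\[
\PP\bigl(\dist(\tilde Y^*,G(\tilde U;\theta))>K\hat c(\alpha,\tau)\bigr)
\le\beta_n.
\]
Then $\Theta_I\subseteq\Theta_n$ on an event of probability at least
$1-\alpha$. The event does not depend on the model.
\end{corollary}

\begin{proof}
This is the Composition Theorem of \citet{GH}. On the event in
Theorem~\ref{t:main}, glue an optimal pair $(\tilde Y^*,\tilde Y)$ to the
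pair $(\tilde Y,\tilde U)$ that witnesses $\theta\in\Theta_I$.
\end{proof}

\subsection{Bootstrap dilation}\label{s:proof}

We first take $\Y$ finite and $P$ with full support. A failure to match at
radius $Kr$ produces a set whose deficit in the sample is at least $K$ times
the mass of an adjacent shell of width $r$. The Coupling Theorem transfers a
fraction $a$ of this deficit to the bootstrap. Since $e^{-\lambda}>1/K$, we
can take $a>1/K$, and the bootstrap then fails too often at radius $r$.

Fix $r,\tau\ge0$ and $k>0$. For $\sigma=\pm1$, let $\cB_\sigma$ be the set of
$x\in\Y^n$ for which there are $A,H\subseteq\Y$ with
\begin{equation}\label{e:shell}
M:=n(P-P_x)(A)\ge k,\qquad\Gamma+n\tau\le M/K,
\end{equation}
where
\begin{align*}
A^r\subseteq A\cup H\ \text{ and }\ \Gamma&=nP_x(H)&&\text{if }\sigma=1,\\
(A\setminus H)^r\subseteq A\ \text{ and }\ \Gamma&=nP(H)&&\text{if }\sigma=-1.
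\end{align*}
In either case the inclusion implies that, for all distributions $Q$ and
$Q^*$,
\begin{equation}\label{e:test}
D_r(Q^*,Q)\ge\sigma(Q-Q^*)(A)-Q^*(H).
\end{equation}

\begin{lemma}[Shells]\label{l:shell}
If $D_{Kr}(P,P_x)>K\tau+k/n$, then $x\in\cB_1\cup\cB_{-1}$.
\end{lemma}

\begin{proof}
By \eqref{e:dual}, some $A_0$ satisfies $P(A_0)-P_x(A_0^{Kr})>K\tau+k/n$. Put
$A_j=A_0^{jr}$, $H_j=A_j\setminus A_{j-1}$ and $\Delta_j=(P-P_x)(A_j)$. Then
$A_{j-1}^r\subseteq A_j$, and for $0\le j\le K$,
\[
\Delta_j>\frac kn+\sum_{i=1}^j\{P(H_i)+\tau\}
+\sum_{i=j+1}^K\{P_x(H_i)+\tau\}.
\]
Take $j$ minimizing $\Delta_j$. One of the $K$ terms in braces is at most
$\Delta_j/K$. If it is $P(H_i)+\tau$, then $x\in\cB_{-1}$ with
$(A,H)=(A_i,H_i)$. If it is $P_x(H_i)+\tau$, then $x\in\cB_1$ with
$(A,H)=(A_{i-1},H_i)$.
\end{proof}

For $\alpha\le1/10$, put $b=\{4\alpha(1-\alpha)\}^{7/2}$ and $L=\log(1/b)$.
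The ratio $b/\alpha$ increases on $(0,1/10]$ and equals $10\cdot0.6^7<1/3$ at
the endpoint. Hence
\begin{equation}\label{e:b}
3b\le\alpha,\qquad 1\le\log(1/\alpha)\le L\le\tfrac72\log(1/\alpha).
\end{equation}

\begin{proposition}[Transfer to the bootstrap]\label{p:transfer}
Let $\cG$ be the set of samples for which $\hat c(\alpha,\tau)\le r$. There
is an absolute constant $C_0$ such that, if $k\ge C_0L$ and $P^n(\cG)\ge b$,
then $P^n(\cB_\sigma)<b$ for $\sigma=\pm1$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{p:transfer}]
Suppose not. Then there is a sequence of instances $(\Y,P,n,r,\tau,\alpha,k)$,
with $\sigma$ and $(\lambda,K)$ fixed, in which $k/L\to\infty$ while $\cG$
and $\cB_\sigma$ both have probability at least $e^{-L}$. All limits are
taken along this sequence. Put $\eta=(L/k)^{1/4}$. Since $\cB_\sigma$ is
nonempty, $k\le n$. Thus
\[
\eta\to0,\qquad\eta^2n\ge\eta^2k=L/\eta^2\to\infty.
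\]
Take $a=0.35$ if $\lambda=1$ and $a=0.52$ if $\lambda=1/2$. In both cases
\begin{equation}\label{e:a}
1/K<a<e^{-\lambda},\qquad\lambda a^2<1/7.
\end{equation}

\emph{Step 1: a bootstrap sample.} Let $(X,Z,w)$ be given by
Theorem~\ref{t:coupling} with $\cB=\cB_\sigma$, and let $T=\sum_iw_i$. Form a
list containing $w_i$ copies of $Z_i$ for each $i$, and call $P^w$ its
empirical distribution. If $T\ge m$, draw $m$ entries without replacement and
call $P^*$ their empirical distribution. Let
\[
\mathcal E=\{T\ge m,\ D_r(P^*,P_Z)>\tau\}.
\]
Suppose that $(Z,w)$ had the reference distribution
$P^n(\cdot\mid\cG)\otimes\pi_\ell^n$ instead. Given $Z$ and $T\ge m$, the
weights would be multinomial, and the $m$ entries would be i.i.d.\ draws from
$P_Z$. As $Z\in\cG$, the event $\mathcal E$ would have probability at most
$\alpha$. Steps 2 to 4 show that under the coupling
\begin{equation}\label{e:half}
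\PP(\mathcal E)\ge1/2-o(1)
\end{equation}
along a subsequence.

\emph{Step 2: the linear term.} Choose $A$ and $H$ satisfying
\eqref{e:shell} as functions of $X$. Put
\[
f=1_A-P(A),\qquad v=nPf^2,\qquad s=M+\sqrt v,\qquad u_i=f(X_i)^2+Pf^2.
\]
These are functions of $X$, and $s\ge M\ge k\to\infty$. Since
$f^2=(1-2P(A))1_A+P(A)^2$,
\[
\sum_if(X_i)=-M,\qquad\Bigl|\sum_if(X_i)^2-v\Bigr|\le M,\qquad
\sum_iu_i\le2s^2.
\]
The total error $R=\sum_iR_i$ has $\E R=O(\eta^2k)=o(k)$. Let
$\zeta_i=\xi_if(Z_i)-\E_i[\xi_if(Z_i)]$ and $N=\sum_i\zeta_i$. By (iii),
\begin{equation}\label{e:linear}
\sum_i\xi_if(Z_i)=-\sigma aM+N+o_P(s).
\end{equation}
With $q_0(j)=(j/\lambda-1)^2$, set
$v_i=(\kappa q_0-a^2)f(X_i)^2+(\kappa'q_0)Pf^2$. The numbers $\kappa q_0$ and
$\kappa'q_0$ are $a$ and $1/\lambda-a$ in some order. So $v_i\ge0$ and
$\sum_iv_i=(1/\lambda-a^2)v+O(M)$. Properties (iii) and (iv) give
\[
\E_i\zeta_i^2=v_i+O(\eta u_i+R_i),\qquad\E_i|\zeta_i|^3=O(u_i+R_i).
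\]
For fixed real $z$, Taylor's formula then yields
\[
\bigl|\E_ie^{\mathrm iz\zeta_i/s}-e^{-z^2v_i/(2s^2)}\bigr|
=O\bigl(\{(\eta+1/s)u_i+R_i\}/s^2\bigr).
\]
The sum of these errors tends to zero in $L^1$. Because $s$ and the $v_i$ are
functions of $X$, we may replace the factors $e^{\mathrm iz\zeta_i/s}$ one at
a time, starting from the last, to obtain
\[
\E\bigl[e^{\mathrm izN/s}\mid X\bigr]
-\exp\{-z^2(1/\lambda-a^2)v/(2s^2)\}\to0\quad\text{in }L^1.
\]
Pass to a subsequence along which $\sqrt v/s$ converges in distribution to
some $V\in[0,1]$. Then $N=O_P(s)$ and
\begin{equation}\label{e:clt}
\frac{(a-1/K)M-\sigma N}{s}\ \Longrightarrow\
(a-1/K)(1-V)+\sqrt{1/\lambda-a^2}\;V\mathcal N,
\end{equation}
where $\mathcal N$ is standard normal and independent of $V$. Given any value
of $V$, the limit is strictly positive with probability at least $1/2$.

\emph{Step 3: from the weights to $P^*$.} By (ii),
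$\sum_i\xi_i=O_P(\sqrt n+\eta^2k)=o_P(\eta n)$. Hence
$T=(1+\eta+o_P(\eta))\lambda n$, and $m\le T\le(1+2\eta)m$ with probability
tending to one. On that event,
\[
n(P^w-P_Z)(A)=\frac{n\ell}{T}\sum_i\xi_if(Z_i)
-\frac{\ell}{T}\Bigl(\sum_i\xi_i\Bigr)\Bigl(\sum_if(Z_i)\Bigr).
\]
By (iv) with $q=1$ and the Cauchy--Schwarz inequality,
\[
\sum_i\E_if(Z_i)=O(M+\eta\sqrt n\,s+R),\qquad
\sum_i\E_if(Z_i)^2=O(s^2+R).
\]
Chebyshev's inequality, applied to the martingale part given $X$, shows that
$\sum_if(Z_i)=o_P(\sqrt n\,s)$. Also $|\sum_if(Z_i)|\le n$. The last term in
the identity above is thus $o_P(s)+O_P(\eta^2k)=o_P(s)$, while
$n\ell/T\to1$ in probability.

Given $(X,Z,w)$, the variable $n(P^*-P^w)(A)$ is centered with hypergeometric
variance
\[
\frac{n^2(T-m)}{m(T-1)}P^w(A)\{1-P^w(A)\}
=O\Bigl(\eta\sum_iw_if(Z_i)^2\Bigr)=O_P(\eta s^2),
\]
where the last bound is from (iv). With \eqref{e:linear}, we obtain
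\begin{equation}\label{e:noise}
\sigma n(P_Z-P^*)(A)=aM-\sigma N+o_P(s).
\end{equation}

\emph{Step 4: the shell.} Apply (iv) to $1_H$, with $q(j)=j$ and with
$q(j)=j^2$. Both vanish at zero, so for either sign
\[
\sum_i\E_i[w_i1_H(Z_i)]=(\lambda+O(\eta))\Gamma+O(R),\qquad
\sum_i\E_i[w_i^21_H(Z_i)]=O(\Gamma+R).
\]
As $\Gamma\le M$ and $m\ge\lambda n$, it follows that
$nP^*(H)\le\lambda^{-1}\sum_iw_i1_H(Z_i)=\Gamma+o_P(s)$. Combining this with
\eqref{e:shell}, \eqref{e:test} and \eqref{e:noise},
\[
n\{D_r(P^*,P_Z)-\tau\}\ge(a-1/K)M-\sigma N+o_P(s).
\]
Now \eqref{e:half} follows from \eqref{e:clt} and the portmanteau theorem.

\emph{Step 5: the entropy bound.} The event $\mathcal E$ has probability at
least $1/2-o(1)$ under the coupling and at most $\alpha$ under the reference
distribution. By the data processing inequality and \eqref{e:b}, the relative
entropy in (i) is at least
\[
\frac12\log\frac1{4\alpha(1-\alpha)}-o(\log(1/\alpha))=(1-o(1))\frac L7.
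\]
By (i) it is at most $(1+o(1))\lambda a^2L$. This contradicts \eqref{e:a}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Write $\hat c=\hat c(\alpha,\tau)$, and take $k=C_0L$ and $C=7C_0/2$, so that
$K\tau+k/n\le\beta_n$.

Suppose first that $P$ has finite support, and replace $\Y$ by that support.
Let $r$ be the smallest number with $\PP(\hat c\le r)\ge b$, so that
$\PP(\hat c<r)\le b$. If $\hat c\ge r$ and $D_{K\hat c}(P,P_n)>\beta_n$, then
$D_{Kr}(P,P_n)>\beta_n$, and the sample lies in $\cB_1\cup\cB_{-1}$ by
Lemma~\ref{l:shell}. By Proposition~\ref{p:transfer}, the total probability
of failure is at most $3b$.

For general $P$, extend the sample to an i.i.d.\ sequence and let $P_N$ be
the empirical distribution of its first $N$ terms. Draw $n$ indices
independently and uniformly from $\{1,\dots,N\}$. Given the sequence, they
select an i.i.d.\ sample from $P_N$, to which the finite case applies. They
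are distinct with probability at least $1-n^2/N$. By exchangeability,
\[
\PP\bigl(D_{K\hat c}(P_N,P_n)>\beta_n\bigr)\le3b+n^2/N.
\]
Formula \eqref{e:dual} with $Q=P_n$ involves finitely many sets, all
determined by $Y_1,\dots,Y_n$. The law of large numbers therefore gives
$D_{K\hat c}(P_N,P_n)\to D_{K\hat c}(P,P_n)$ almost surely as $N\to\infty$.
Fatou's lemma and \eqref{e:b} complete the proof.
\end{proof}

\subsection{Oracle dilation}

An analyst who knew the distribution of the matching error would use the
radius
\[
c_n(\alpha,\beta)=\inf\{r\ge0:\PP(D_r(P,P_n)>\beta)\le\alpha\}.
\]
For $\beta=0$ this is the multivariate oracle of \citet{GH}. The bootstrap
radius is never much larger. The argument is a standard coupling in the
manner of \citet{BF}.

\begin{proposition}[Oracle comparison]\label{p:oracle}
Let $m=n$ and let $P$ be arbitrary. With probability at least $1-\alpha$, we
have $\hat c(\alpha,0)\le3c_n(\alpha,0)$. If $\beta\ge3\log(2/\alpha)/n$,
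then $\hat c(\alpha,4\beta)\le3c_n(\alpha/2,\beta)$ with probability at least
$1-\alpha/2$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{p:oracle}]
For the second claim, let $r=c_n(\alpha/2,\beta)$, which we may assume
finite. With probability at least $1-\alpha/2$ we have $D_r(P,P_n)\le\beta$.
Fix such a sample and draw $n$ independent pairs from an optimal coupling of
$P$ and $P_n$. The first coordinates form a sample from $P$, with empirical
distribution $P_n'$, and the second form a bootstrap sample. By Chernoff's
bound, $D_r(P^*,P_n')>2\beta$ with probability at most
$e^{-n\beta/3}\le\alpha/2$. Also $D_r(P_n',P)>\beta$ with probability at most
$\alpha/2$. Outside these two events, \eqref{e:glue} gives
$D_{3r}(P^*,P_n)\le4\beta$. For the first claim, repeat the argument with
$\beta=0$ and $r=c_n(\alpha,0)$. The first exceptional event is then null.
\end{proof}

Thus the radius $3\hat c(\alpha,0)$ is, with probability at least $1-\alpha$,
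at most nine times the oracle radius.

\section{Lower bounds}\label{s:sharp}

We now show that neither the unmatched mass nor the inflation can be removed
from Theorem~\ref{t:main}. Part (i) below is the classical obstruction of
\citet{BS}.

\begin{proposition}[Sharpness]\label{p:sharp}
Fix $\alpha\in(0,1)$.
\begin{enumerate}
\item[(i)] Let $\hat r$ be any finite radius computed from $n$ real
observations, and let $0\le\beta<1-\alpha^{1/n}$. For some $P$,
$\PP(D_{\hat r}(P,P_n)\le\beta)<1-\alpha$.
\item[(ii)] Let $\lambda\in\{1/2,1\}$ and $0<K'<2$. There are distributions
$P$, depending on $n$, for which
$\PP(D_{K'\hat c(\alpha,0)}(P,P_n)\le1/20)\to0$.
\item[(iii)] Let $\lambda=1$, $0<K'<e$ and $1/e<\tau<1/K'$. There are
distributions $P$, depending on $n$, for which
$\PP(D_{K'\hat c(\alpha,\tau)}(P,P_n)\le K'\tau+o(1))\to0$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{p:sharp}]
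(i) Take $P=(1-p)\delta_0+p\delta_y$ with $\beta<p<1-\alpha^{1/n}$ and
$y>\hat r(0,\dots,0)$. With probability $(1-p)^n>\alpha$ all observations are
zero, and then $D_{\hat r}(P,P_n)=p$.

(ii) Give $\mathbb R^d$, with $d=n^3$, the $\ell_1$ norm. Let $P$ put mass
$0.45$ at the origin and mass $0.55/d$ at each basis vector. With probability
tending to one, no basis vector is observed twice. On the basis vectors, the
positive and negative parts of $P^*-P_n$ then each have mass
$0.55e^{-\lambda}+o_P(1)$, and $0.55e^{-\lambda}<0.34$. Both distributions
have mass $0.45+o_P(1)$ at the origin. Matching each excess with the origin
and leaving the rest in place gives $W_\infty(P^*,P_n)\le1$. Hence
$\hat c(\alpha,0)\le1$ with probability tending to one. Let $A$ be the set of
observed basis vectors. Distinct basis vectors are at distance $2$, so
$P_n(A)-P(A^{K'})\ge0.1-o_P(1)$.

(iii) Let $P$ be uniform on the same basis vectors. Then
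$D_0(P^*,P_n)\to1/e$ in probability, so $\hat c(\alpha,\tau)=0$ with
probability tending to one. But $D_0(P,P_n)\ge1-n/d$, whereas $K'\tau<1$.
\end{proof}

Since $1-\alpha^{1/n}\ge\frac12\min\{1,\log(1/\alpha)/n\}$, the term
$\log(1/\alpha)/n$ has the best possible order for any procedure. For both
resample sizes, $K$ is the smallest integer for which Theorem~\ref{t:main}
holds, and for $m=\lceil n/2\rceil$ it is the smallest real number. Part (ii)
with $K'=1$ shows that the coverage of the uninflated dilation can tend to
zero even for distributions with bounded support.

\section{Extension to regular densities}\label{s:ext}

The examples in Proposition~\ref{p:sharp} have a remote atom or a growing
dimension. For a fixed regular density, the original multivariate algorithm
needs only an arbitrarily small correction.

\begin{assumption}[Regular density]\label{a:regular}
The set $\Y$ is a compact convex subset of Euclidean space $\mathbb R^d$,
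$d\ge2$, with nonempty interior. The density of $P$ on $\Y$ lies between two
positive constants.
\end{assumption}

\begin{theorem}[Multivariate bootstrap dilation]\label{t:regular}
Under Assumptions~\ref{a:sampling} and~\ref{a:regular}, with $m=n$, for every
$\alpha\in(0,1)$ and $\epsilon>0$,
\[
\liminf_{n\to\infty}\
\PP\bigl(W_\infty(P,P_n)\le(1+\epsilon)\hat c(\alpha,0)\bigr)\ge1-\alpha.
\]
\end{theorem}

Balls of radius $(1+\epsilon)\hat c(\alpha,0)$ therefore satisfy Assumption~6
of \citet{GH}, and their Theorem~2 applies with no unmatched mass. The proof
moves observations within small cells, which transfers almost the whole
sampling error to the bootstrap. Coarse graining and the isoperimetric
reading of \eqref{e:dual} are familiar from \citet{LS} and \citet{COPW}.

\begin{proof}[Proof of Theorem~\ref{t:regular}]
We prove the claim with $1+2\epsilon$ in place of $1+\epsilon$. Write
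$\hat c=\hat c(\alpha,0)$. Constants may depend on $P$ and $\epsilon$, and
$c$ denotes a small positive one. Fix $\delta\in(0,1)$ and choose $r=r_n$
with $\PP(\hat c<r)\le\delta\le\PP(\hat c\le r)$. Let $\cG$ be the set of
samples with $\hat c\le r$, and let
$\cB=\{x:W_\infty(P,P_x)>(1+2\epsilon)r\}$. Since $\delta$ is arbitrary, it
suffices to prove $\limsup_nP^n(\cB)\le\alpha$.

\emph{Step 1: $nr^d\ge c\log n$ for large $n$.} Let $nt^d=c\log n$, and pack
of order $t^{-d}$ disjoint balls of radius $2t$ in $\Y$. Count the balls that
contain exactly one observation, located at distance less than $t$ from the
center. For small $c$ the count has mean at least $n^{3/4}$. Its variance is
$O(n)$ by the Efron--Stein inequality, so it tends to infinity in
probability. A resample then omits one of these isolated observations with
probability tending to one, in which case $W_\infty(P^*,P_n)>t$. Hence
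$\PP(\hat c>t)\to1$, and $r\ge t$ for large $n$.

\emph{Step 2: a set with a deficit.} Put $\Lambda=\sqrt{\log n}$. Partition
$\Y$ into the Voronoi cells of a maximal $(\Lambda/n)^{1/d}$-separated set.
Each cell has probability of order $\Lambda/n$ and diameter $o(r)$. By the
binomial tail bound, with probability tending to one no cell contains more
than $\log n$ observations. Fix $x\in\cB$ with this property. All estimates
below are uniform in $x$.

By \eqref{e:dual}, some nonempty set $F$ of observations has
$P_x(F)>P(F^{(1+2\epsilon)r})$. Let
$A_0=\{y\in\Y:\dist(y,F)\ge(1+2\epsilon)r\}$, let $A_1=A_0^{\epsilon r}$, and
let $A$ be the union of the cells that meet $A_1^r$. For large $n$, every
point of $A$ is at distance less than $(1+2\epsilon)r$ from $A_0$. So $A$
misses $F$, whence $P(A_0)>P_x(A)$ and
\[
M:=n(P-P_x)(A)>nP(A\setminus A_0).
\]
With $u=n\min\{P(A_0),1-P(A)\}$, we have
\begin{equation}\label{e:geom}
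P(A\setminus A_0)\ge c\max\{r^d,\ r(u/n)^{1-1/d}\},\qquad
P(A_1\setminus A_0)\ge cP(A\setminus A_0).
\end{equation}
Indeed, some point of $\Y$ is at distance $r/2$ from $A_0$, and the open ball
of $\Y$ with that center and radius $r/2$ lies in $A\setminus A_0$. This
gives the term $r^d$. The relative isoperimetric inequality states that a set
$E\subseteq\Y$ has perimeter at least $c\min\{P(E),1-P(E)\}^{1-1/d}$ in the
interior of $\Y$. Applying it to $A_0^t$ for $0<t<r$ and using the coarea
formula gives the other term.

For the last bound in \eqref{e:geom} we use the contraction argument of
\citet{Kne}. Let $\Pi(y)$ be a nearest point to $y$ in $A_0$ and let
$t=\epsilon/(1+2\epsilon)$. By convexity of $\Y$, the map
$y\mapsto ty+(1-t)\Pi(y)$ sends $A\setminus A_0$ into $A_1\setminus A_0$.
Since $\langle y-y',\Pi(y)-\Pi(y')\rangle\ge0$, it has a $1/t$-Lipschitz
inverse on its image. The volume of $A_1\setminus A_0$ is thus at least $t^d$
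times that of $A\setminus A_0$.

Put $f=1_A-P(A)$ and $v=nPf^2\le u+M$. Treating $u\le nr^d$ and $u>nr^d$
separately, and using $d\ge2$, we get $M^2\ge cnr^d(u+M)$ from
\eqref{e:geom}. Hence
\begin{equation}\label{e:margin}
M\to\infty,\qquad(v+M)\log n=O(M^2),\qquad nP(A\setminus A_1)\le(1-c)M.
\end{equation}

\emph{Step 3: the coupling.} Let $X$ and $Z$ be independent samples from
$P^n$. For each cell $E$, set $p_E=k_E\min\{1,P_Z(E)/P(E)\}$, with the
constant $k_E$ chosen so that $\E p_E=1-\Lambda^{-1/3}$. The minimum has mean
$1-O(\Lambda^{-1/2})$, so $p_E\le1-\Lambda^{-1/3}/2$ for large $n$. Regard
$p$ as a function on $\Y$, and define a probability distribution $Q$ by
\[
(1-Pp)\,Q=P_Z-\sum_{E:\,P_Z(E)>0}p_EP(E)P_Z(\cdot\mid E).
\]
Independently for each $i$, with probability $p(X_i)$ draw $Z_i^*$ from $P_Z$
conditioned on the cell of $X_i$, and otherwise draw it from $Q$. Given $Z$
alone, the $Z_i^*$ are i.i.d.\ with distribution $P_Z$. Call $P^*$ their
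empirical distribution.

Now condition on $X=x$ and put $\mu=n(P_x-P)$. As $f$ is constant on cells,
\[
\E[n(P^*-P_Z)f\mid Z]=\mu(pf)-\mu(p)\,Qf.
\]
Deleting one point of $Z$ changes only the $p_E$ of its own cell, by
$O(1/\Lambda)$. For constants $z_E$, the Efron--Stein inequality therefore
gives $\operatorname{Var}(\sum_Ez_Ep_E)=O(\sum_Ez_E^2/\Lambda)$. Also
$\mu(E)^2\le n(P_x+P)(E)\log n$ and $nP_xf^2\le v+M$. It follows that
$\mu(pf)$ has mean $-(1-\Lambda^{-1/3})M$ and variance
$O((v+M)\log n/\Lambda)=o(M^2)$. Likewise $\mu(p)$ is centered with variance
$O(n\log n)$, and $(1-Pp)Qf=P_Zf-P(pf)$ is centered with variance
$O(v/n^2)$. Thus $\mu(p)Qf=O_P(\Lambda^{1/3}\sqrt{v\log n/n})=o_P(M)$.
Finally, the variance of $nP^*f$ given $Z$ is at most
\[
nP_xf^2+nQf^2\le v+M+2\Lambda^{1/3}nP_Zf^2=o_P(M^2).
\]
We conclude that $n(P_Z-P^*)(A)=M+o_P(M)$.

By \eqref{e:margin}, $nP_Z(A\setminus A_1)\le(1-c)M+o_P(M)$. So, with
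probability tending to one, $P_Z(A_1)>P^*(A)\ge P^*(A_1^r)$, and therefore
$W_\infty(P^*,P_Z)>r$. Integrating over $x$ and using the independence of $X$
and $Z$,
\[
P^n(\cB)P^n(\cG)-o(1)\le\PP\bigl(Z\in\cG,\ W_\infty(P^*,P_Z)>r\bigr)
\le\alpha P^n(\cG).
\]
Since $P^n(\cG)\ge\delta$, the result follows.
\end{proof}

\section*{Conclusion}

With its radius tripled and an unmatched mass of order $1/n$, the dilation
bootstrap covers the identified set in finite samples, whatever the
distribution and dimension of the data. The radius is still computed once,
without the model, and is at most a constant multiple of the oracle radius.
Three questions remain open. We have not computed the constant $C$. For
$m=n$ and $\tau=0$, we know only that the best distribution-free factor lies
between $2$ and $3$. Finally, Theorem~\ref{t:regular} does not decide whether
one can take $\epsilon=0$.

\end{document}
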